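\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\XX{\mathbb X}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cH{\mathcal H}
\def\cP{\mathcal P}
\def\cQ{\mathcal Q}
\def\cR{\mathcal R}
\def\cS{\mathcal S}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cos}{Cos}
\DeclareMathOperator{\card}{card}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem*{resolution}{Resolution Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Classification of Data with Quasianalytic Regression Functions:\\ Fast Rates Without a Noise Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
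\maketitle

\begin{abstract}
This paper asks how much smoothness of the regression function can replace Tsybakov's noise condition in binary classification. We give an exact answer on the Denjoy--Carleman scale. For data with a density bounded above and below on a cube, we construct a single learning rule, whose output is a deep ReLU network, with excess risk $n^{-1+o(1)}$ for every quasianalytic regression function. For every analytic one the excess risk is at most $C(\log n)^C/n$, where $C$ depends on the distribution. Nothing is assumed about the margin or about the singularities of the decision boundary. On every Denjoy--Carleman class that is not quasianalytic, the best possible exponent drops from $1$ to $1/2$, even with distribution-dependent constants. The main tool is a stratification of function space: all nonzero quasianalytic functions lie in countably many closed sets, on each of which the decision boundary is a Lipschitz function of the regression function. As an application, Gaussian mixtures with infinitely many components can be classified at a nearly $1/n$ rate on every cube, while on $\RR^d$ no exponent above $1/2$ is possible.
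\end{abstract}

\section{Introduction}

This paper concerns the binary classification of data whose regression function is very smooth. Let $\rho$ be the distribution of a pair $(X,Y)\in\RR^d\times\{-1,1\}$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathrm E[Y|X=x]$. A real function $h$ has misclassification error $R(h)=\mathrm P(\sgn h(X)\neq Y)$, where $\sgn 0=1$. The Bayes classifier is $f_c=\sgn f_\rho$, and the excess risk of $h$ is
\begin{equation}\label{excess}
R(h)-R(f_c)=\int_{\{\sgn h\neq f_c\}}|f_\rho|\,d\rho_X .
\end{equation}
Rates faster than $n^{-1/2}$ for a sample of size $n$ are usually derived from the noise condition of \cite{Tsy04},
\begin{equation}\label{noise}
\mathrm P(|f_\rho(X)|\le t)\le c_0t^q,\qquad t>0 .
\end{equation}

Zhou and Huo \cite{ZH} argued that analytic regression functions need their own theory, because the constants in bounds for finite smoothness grow with the smoothness index. For finite Gaussian mixture models (GMMs) they combined analyticity with a version of (\ref{noise}) and obtained the rate $n^{-(q+1)/(q+2)}(\log n)^4$ with ReLU networks. The noise exponent, however, remains in the rate. It is at most $1$ for a smooth function that changes sign where the density is positive, and it is only $1/m$ for $f_\rho(x)=x_1^m$. Bounds based on (\ref{noise}) therefore give no exponent above $1/2$ that is valid for all analytic functions.

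We show that for analytic functions on a cube the noise condition is unnecessary, and that the right exponent is $1$. The function $f_\rho(x)=x^3$ shows why this is possible. An estimation error $\epsilon$ can move its zero by $\epsilon^{1/3}$, at a cost of $\epsilon^{4/3}$ in (\ref{excess}). But the same point is a simple zero of $f_\rho''$, and an estimate of $f_\rho''$ locates it to order $\epsilon$. The difficulty is to do this for every singularity in every dimension, without knowing which one is present. In several variables the singularities may be non-isolated, and may depend on infinitely many unknown parameters.

\subsection{Related Work}

Without a noise condition, classification over smoothness classes is as hard as regression in the minimax sense \cite{Yang}. Under (\ref{noise}) and a strong density assumption, Audibert and Tsybakov \cite{AT} obtained the rate $n^{-r(q+1)/(2r+d)}$ for $r$-H\"older regression functions. Letting $r\to\infty$ gives $n^{-(q+1)/2+o(1)}$, the best earlier exponent that we know for the distributions studied here. Rates for neural networks under noise conditions appear in \cite{KOK,ZH,TZZ}. Kinn and Petersen \cite{KP} study decision sets from tame geometry when the labels are noiseless. Table \ref{tab} compares several rates.

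\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Regression function & Noise condition & Rate\\ \hline\hline
\cite{Yang} & $r$-H\"older & none & $n^{-r/(2r+d)}$\\ \hline
\cite{AT} & $r$-H\"older & exponent $q$ & $n^{-r(q+1)/(2r+d)}$\\ \hline
\cite{KOK} & $r$-H\"older & exponent $q$ & $n^{-r(q+1)/(r(q+2)+d)}$\\ \hline
\cite{ZH} & finite GMM on $\RR^d$ & exponent $q$ & $n^{-(q+1)/(q+2)}$\\ \hline\hline
 & analytic & none & $n^{-1}$\\
Theorems \ref{upper} and \ref{lower} & quasianalytic class & none & $n^{-1+o(1)}$\\
 & non-quasianalytic class & none & $n^{-1/2+o(1)}$\\ \hline
\end{tabular}
\caption{Excess risk, up to logarithmic factors. The first three rates are uniform over a class. The constants in the others depend on the distribution.}
\label{tab}
\end{table}

Our rates are individual: the rule is fixed, and the constants may depend on $\rho$. This viewpoint is used for regression in \cite{AGK,BLZ}. It is also used in the agnostic theory of Hanneke and Moran \cite{HM}, who restrict the concept class and allow all distributions.

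Several ideas in the proofs have earlier sources. Moving an estimate onto a nearby exceptional set is the device of Hodges' estimator \cite{LeCam}. Selecting the first of countably many closed hypotheses that fits the data goes back to \cite{Cover,DP}. Stratifications along which zero sets vary regularly are classical for finite-dimensional analytic families \cite{Verdier,PP}, whereas we need one for a whole function space. We build it from the resolution theorem of Bierstone and Milman \cite{BM}; see also \cite{RSW}. Le Gal and Rolin \cite{LGR} used algebras generated from one smooth function by operations like those of Section \ref{sec:stable}. Passing to a derivative to obtain a nonsingular equation, as in Lemma \ref{eliminate}, is a standard step in proofs of model completeness \cite{Wilkie}.

\subsection{Our Contributions}

\begin{enumerate}
\item Theorem \ref{strat} covers all nonzero quasianalytic functions on a cube by countably many closed sets, called strata. Within a stratum, the excess risk is quadratic in the estimation error, whatever the noise exponent.
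\item Theorem \ref{upper} gives one rule with excess risk $n^{-1+o(1)}$ on all quasianalytic classes at once. For analytic functions the excess risk is $(\log n)^{O(1)}/n$, and the network has polylogarithmic size.
\item Theorem \ref{lower} gives lower bounds for all rules. Quasianalyticity is the exact threshold, no fixed power of $\log n$ suffices for analytic functions when $d\ge2$, and the bounded domain is needed even for Gaussian mixtures.
\end{enumerate}

Section \ref{sec:form} sets up the problem and Section \ref{sec:main1} states the stratification theorem. Section \ref{sec:method} defines the learning rule, whose rates are stated in Section \ref{sec:main2}. Theorems \ref{strat} and \ref{upper} are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}, and Section \ref{sec:conc} concludes. The appendices prove two supporting lemmas and Theorem \ref{lower}.

\section{Problem Formulations}\label{sec:form}

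Write $I=[-1,1]^d$ and $Q=[0,1]^d$. For a vector, $\|x\|$ is the maximum norm. For a function, $\|g\|_k=\max_{|\alpha|\le k}\sup_I|\partial^\alpha g|$ and $Z(g)=\{x\in I:g(x)=0\}$.

\subsection{Distributions and learning rules}

A learning rule measurably assigns a function $h_z$ to each sample $z=\{(x_i,y_i)\}_{i=1}^n$, for every $n$. The sample is drawn independently from $\rho$, and we write
\[
\cR_n(\rho)=\mathrm E\,[R(h_z)-R(f_c)] .
\]
The upper bounds use the strong density assumption of \cite{AT} on the cube.

\begin{assumption}\label{density}
The marginal $\rho_X$ is supported on $I$, where its density lies between two positive constants. The density and the constants are unknown.
\end{assumption}

\subsection{Denjoy--Carleman classes}

A \emph{weight} is a sequence $M=(M_k)_{k\ge0}$ with $1=M_0\le M_1$ and $M_k^2\le M_{k-1}M_{k+1}$. The class $C^M(I)$ consists of the $g\in C^\infty(I)$ such that, for some $A>0$,
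\[
\|g\|_k\le A^{k+1}k!\,M_k\qquad\text{for all }k\ge0 .
\]
The weight and its class are \emph{quasianalytic} if
\begin{equation}\label{DC}
\sum_{k\ge1}\frac{M_{k-1}}{kM_k}=\infty .
\end{equation}
By the Denjoy--Carleman theorem, this holds exactly when no nonzero member of the class has a zero Taylor series at a point. The weight $M_k=1$ gives the functions analytic near $I$. The weight $M_k=\prod_{i=1}^k(\log(e+i))^s$, $s\geq0$, is quasianalytic exactly when $s\le1$. The Gevrey weights $M_k=(k!)^s$, $s>0$, are not quasianalytic. Let $\cQ$ be the set of nonzero functions that belong to at least one quasianalytic class.

\subsection{ReLU networks}

A ReLU network alternates affine maps with the coordinatewise map $u\mapsto\max\{u,0\}$. Its \emph{size} is its number of nonzero parameters. We use the product gate of \cite[Proposition 1]{ZH}, which builds on \cite{Yar}. For every $m\ge1$ it is a network of size $O(m)$ that maps $[-1,1]^2$ into $[-1,1]$ and differs there from $(u,v)\mapsto uv$ by at most $4^{-m-1}$.

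\section{Main Results I: A Stratification Theorem for Quasianalytic Functions}\label{sec:main1}

A stratum is a set of functions that can all be reduced to the same monomials, by changes of variables that are Lipschitz in the function.

\begin{definition}[Stratum]
Let $k\ge1$ be an integer. A nonempty set $\cE\subset C^\infty(I)$ is a \emph{stratum of order $k$} if there are finitely many signs $s_i\in\{-1,1\}$, multi-indices $\alpha_i$ with $|\alpha_i|\le k$, and, for each $g\in\cE$, $k$-Lipschitz maps $\pi_i^g:Q\to I$, such that for all $g,g'\in\cE$, all $i$ and all $y\in Q$:
\begin{enumerate}
\item[(E1)] $\bigcup_i\pi_i^g(Q)=I$;
\item[(E2)] $k^{-1}y^{\alpha_i}\le s_i\,g(\pi_i^g(y))\le k\,y^{\alpha_i}$;
\item[(E3)] $\|\pi_i^g(y)-\pi_i^{g'}(y)\|\le k\|g-g'\|_k$.
\end{enumerate}
It is \emph{closed} if it is closed in the normed space $(C^\infty(I),\|\cdot\|_k)$. Different strata may overlap.
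\end{definition}

\begin{theorem}\label{strat}
For every $d$ there is a sequence of closed strata $\cE_1,\cE_2,\ldots$, of orders $k_1,k_2,\ldots$, whose union contains $\cQ$.
\end{theorem}

Resolution of singularities says that each single function in $\cQ$ forms a stratum. The content of Theorem \ref{strat} is that countably many strata suffice, although there are uncountably many quasianalytic classes and each is infinite-dimensional. The link with classification is the following comparison inequality, proved in Section \ref{sec:comp}.

\begin{proposition}\label{comparison}
Let $\cE$ be a stratum of order $k$, let $f,g\in\cE$, and let $h$ be measurable with $\sup_I|h-g|\le\tau$, where $0<\tau<1/k$. Put
\[
t=\|f-g\|_k+\tau^{1/k},\qquad G=\{x\in I:f(x)h(x)\le0\}.
\]
Then every point of $G$ is within $2kt$ of $Z(f)$. Moreover, for a constant $C_\cE$ depending only on $\cE$,
\[
\operatorname{vol}(G)\le C_\cE\,t,\qquad \int_G|f|\,dx\le C_\cE\,t^2 .
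\]
\end{proposition}

\section{Methodology}\label{sec:method}

The rule fits a pilot polynomial, moves it to the first stratum that is close enough, and converts the result into a network. Fix the strata of Theorem \ref{strat} and any $\eta\in(0,1/2)$. Ties are broken by a fixed ordering. Constants $C_d$ depend only on $d$.

\subsection{The pilot estimator}

For $N\ge1$, let $\cP_N$ be the set of polynomials $p$ of degree at most $N$ in each variable, with coefficients in $2^{-N}\ZZ$ and with $\|p\|_0\le2$. Bernstein's growth inequality gives $|p|\le2(1+\sqrt2)^{dN}$ on the complex unit polydisc. By Cauchy's estimate, the coefficients are at most $2\cdot3^{dN}$ in absolute value. Hence $\log\card\cP_N\le C_dN^{d+1}$.

Let $\cP=\bigcup_N\cP_N$, let $N(p)$ be the least $N$ with $p\in\cP_N$, and set
\[
\Lambda_n(p)=\log\card\cP_{N(p)}+N(p)+2\log n .
\]
The pilot is a complexity-regularized least squares estimator in the sense of \cite{Barron}:
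\begin{equation}\label{pilot}
\tilde f=\arg\min_{p\in\cP}\Big\{\frac1n\sum_{i=1}^n(y_i-p(x_i))^2+\frac{35\Lambda_n(p)}{n}\Big\}.
\end{equation}

\subsection{Defining the hypothesis spaces}

The $j$-th hypothesis space and its criterion are
\[
\cH_{n,j}=\Big\{p\in\cP:\inf_{g\in\cE_j}\|p-g\|_{k_j}<n^{-k_j}\Big\},\qquad
\Delta_j(p)=\|p-\tilde f\|_{k_j}+\frac{N(p)}{\sqrt n}.
\]
We \emph{accept} the index $j$ if some $p\in\cH_{n,j}$ satisfies
\begin{equation}\label{accept}
\Delta_j(p)\le n^{-1/2+\eta/j}.
\end{equation}
Let $\hat\jmath$ be the least accepted index, and let $\hat p$ minimize $\Delta_{\hat\jmath}$ over $\cH_{n,\hat\jmath}$. If no index is accepted, let $\hat p=\tilde f$. All these minima exist because each $\cP_N$ is finite. The polynomial $\hat p$ is a function of $\tilde f$, which takes countably many values, so it is measurable.

\subsection{The network}

Let $N=N(\hat p)$. Write each monomial of $\hat p$ as a product of $2^r$ coordinates and ones, where $dN\le2^r\le2dN$. Compute it by a binary tree of product gates, with error at most $2dN4^{-m-1}$. Then combine the trees using the coefficients of $\hat p$. For a suitable $m\le C_d(N+(\log n)^2)$, this gives a ReLU network $f_z$ with
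\begin{equation}\label{network}
\sup_I|f_z-\hat p|\le e^{-(\log n)^2},\qquad \operatorname{size}(f_z)\le C_dN^{d+1}\big(N+(\log n)^2\big).
\end{equation}
Our classifier is $\sgn f_z$. It uses no knowledge of a weight $M$, a noise exponent or the marginal density.

\section{Main Results II: Generalization Analysis Without a Noise Condition}\label{sec:main2}

If $f_\rho\equiv0$ every classifier is optimal, so the next theorem leaves this case aside.

\begin{theorem}\label{upper}
Suppose Assumption \ref{density} holds and $0\not\equiv f_\rho\in C^\infty(I)$. There is a deterministic sequence $L_n=n^{o(1)}$, depending on $\rho$, such that for every $n\ge3$ the following hold with probability at least $1-2n^{-2}$.
\begin{enumerate}
\item[(a)] The network $f_z$ has size at most $L_n$, and $R(f_z)-R(f_c)\le L_n/\sqrt n$.
\item[(b)] If $f_\rho$ belongs to a quasianalytic class, then
\[
R(f_z)-R(f_c)\le\frac{L_n}{n},\qquad \rho_X\{\sgn f_z\ne f_c\}\le\frac{L_n}{\sqrt n}.
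\]
\end{enumerate}
If $f_\rho$ is analytic near $I$, one can take $L_n=C(\log n)^C$ with $C$ independent of $n$.
\end{theorem}

Adding $2n^{-2}$ turns the two risk bounds into bounds on $\cR_n(\rho)$. The next theorem shows that they are sharp. In each part the distribution is fixed and does not change with $n$.

\begin{theorem}\label{lower}
Fix any learning rule. In (a) and (b), $\rho_X$ is uniform on $I$.
\begin{enumerate}
\item[(a)] If $M$ is not quasianalytic and $0<b_n\to0$, there is $f_\rho\in C^M(I)$ with $\cR_n(\rho)>b_n/\sqrt n$ for infinitely many $n$.
\item[(b)] There is an affine $f_\rho$ with $\cR_n(\rho)>1/(480n)$ for infinitely many $n$. If $d\ge2$, then for every $A>0$ there is an analytic $f_\rho$ with $\cR_n(\rho)>(\log n)^A/n$ for infinitely many $n$.
\item[(c)] There is a distribution on $\RR^d\times\{-1,1\}$, whose two classes are countable Gaussian mixtures with identity covariances and means in the unit ball, such that for every $\delta>0$ we have $\cR_n(\rho)>n^{-1/2-\delta}$ for infinitely many $n$.
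\end{enumerate}
\end{theorem}

The two theorems together give a dichotomy.

\begin{corollary}
For a weight $M$, let $\kappa(M)$ be the supremum of the $\kappa$ for which some rule has $\cR_n(\rho)=O(n^{-\kappa})$ for each $\rho$ satisfying Assumption \ref{density} with $f_\rho\in C^M(I)$. In every dimension,
\[
\kappa(M)=\begin{cases}1,&\text{if }\sum_{k}M_{k-1}/(kM_k)=\infty,\\ 1/2,&\text{otherwise.}\end{cases}
\]
The rule of Section \ref{sec:method} attains this exponent for all weights simultaneously.
\end{corollary}

We now return to the model that motivates \cite{ZH}, and allow infinitely many components. Let $\mathcal N(x,\mu,\Sigma)$ denote the Gaussian density.

\begin{corollary}
Let the joint density of $(X,Y)$ at $(x,\pm1)$ be $D^\pm(x)=\int\mathcal N(x,\mu,\Sigma)\,d\nu^\pm(\mu,\Sigma)$. The mixing measures $\nu^\pm$ are arbitrary, except that all eigenvalues of $\Sigma$ are at least some $\tilde\sigma>0$. Condition on $X$ lying in a fixed cube, rescaled to $I$. Then $f_z$ has expected excess risk at most $C(\log n)^C/n$.
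\end{corollary}

\begin{proof}
We have $|\mathcal N(x+\mathrm iv,\mu,\Sigma)|\le(2\pi\tilde\sigma)^{-d/2}\exp(v^Tv/(2\tilde\sigma))$, so $D^\pm$ are entire. Their sum is positive on $\RR^d$. Thus Assumption \ref{density} holds and $f_\rho=(D^+-D^-)/(D^++D^-)$ is analytic.
\end{proof}

By Theorem \ref{lower}(c), the conditioning cannot be removed.

\begin{remark}
The dependence of $L_n$ on $\rho$ is unavoidable. The two constant regression functions $\pm\frac12n^{-1/2}$ already force a minimax rate of $n^{-1/2}$, by (\ref{twopoint}) below. On the other hand, $f_z$ is within $n^{-1/2+\eta}+e^{-(\log n)^2}$ of the pilot for every sample. So any uniform sup-norm bound for the pilot also holds for $f_z$, up to this amount.
\end{remark}

\begin{remark}
The rates extend to finitely many classes whose conditional probabilities $P_a(x)$ lie in a common quasianalytic class. For each pair $a<b$, label class $a$ by $1$, class $b$ by $-1$, and all other observations by fair coins. The regression function is then $P_a-P_b$, and Theorem \ref{upper} applies. To classify $x$, go through the classes in order and keep the winner of each pairwise comparison. The final winner $w$ has $\max_aP_a(x)-P_w(x)$ at most the sum of $|P_a(x)-P_b(x)|$ over the wrongly decided pairs. Hence the excess risk is at most the sum of the pairwise excess risks.
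\end{remark}

\section{Proof of Theorem \ref{strat}: Stratification}\label{sec:proof1}

We first define a countable family of operations that are locally Lipschitz in the input function. We then resolve the singularities of a given $f\in\cQ$ using only these operations and finitely many real constants. Finally we eliminate the constants, which leaves countably many possible resolutions.

\subsection{A countable family of stable operations}\label{sec:stable}

Let $\XX=C^\infty(I)$, with the topology defined by all the norms $\|\cdot\|_k$. It is separable and metrizable. Fix a countable base of open sets for each $\XX\times\RR^m$, $m\ge0$.

A real function $\Phi(g,x)$ on an open subset of $\XX\times\RR^m$ is \emph{stable} if it is smooth in $x$ and, for every $\alpha$, each point of its domain has a neighbourhood on which, for some $k$,
\[
|\partial_x^\alpha\Phi(g,x)-\partial_x^\alpha\Phi(g',x')|\le k\big(\|g-g'\|_k+\|x-x'\|\big).
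\]

Put $\Cos x=(\cos x_1,\ldots,\cos x_d)$. Composing with $\Cos$ lets us work on $\RR^d$ while evaluating $g$ only on $I$. Let $\cS$ be the smallest family that contains the polynomials in $x$ with rational coefficients, the function $\cos x_1$ and the function $(g,x)\mapsto g(\Cos x)$, and is closed under the following operations.
\begin{enumerate}
\item[(S1)] \emph{Composition}: $\Phi(g,\Psi_1(g,x),\ldots,\Psi_r(g,x))$, on its natural domain.
\item[(S2)] \emph{Differentiation}: $\partial_{x_i}\Phi$.
\item[(S3)] \emph{Integration}: $\int_0^1\Phi(g,x,s)\,ds$, on the open set of $(g,x)$ for which $\Phi$ is defined on $\{(g,x)\}\times[0,1]$.
\item[(S4)] \emph{Implicit functions}: let $V$ be a basic open set, $B\subset\RR^r$ an open box with rational corners, and $\Phi\in\cS^r$ defined on $V\times B$. Suppose that for each $(g,x)\in V$ the equation $\Phi(g,x,y)=0$ has exactly one solution $y=\Upsilon(g,x)$ in $B$, and that $\partial_y\Phi$ is invertible there. Then the components of $\Upsilon$ belong to $\cS$.
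\end{enumerate}
Sums, products, permutations of variables and the addition of dummy variables are instances of (S1). The next lemma is proved in Appendix \ref{app:stable}.

\begin{lemma}\label{stable}
\begin{enumerate}
\item[(a)] The family $\cS$ is countable, and its members are stable.
\item[(b)] Operation (S4) applies around every zero of $\Phi\in\cS^r$ at which $\partial_y\Phi$ is invertible.
\item[(c)] Let $f\in\cQ$ and $\Phi\in\cS$, and let $\phi$ be obtained from $\Phi(f,\cdot)$ by fixing some or none of the variables. If $\phi$ has a zero Taylor series at a point, it vanishes on the connected component of its domain containing that point.
\end{enumerate}
\end{lemma}

\subsection{Resolution with real parameters}

We use the following result of Bierstone and Milman \cite[Section 3 and Theorems 5.9 and 5.10]{BM}.

\begin{resolution}
For all $m$ and all open $U\subset\RR^m$, let $\cC(U)\subset C^\infty(U)$ be an algebra containing the polynomials. Assume that $\cC$ is closed under composition, differentiation and local inversion of maps with invertible Jacobian. Assume that $\phi/(x_i-c)\in\cC(U)$ whenever $\phi\in\cC(U)$ vanishes on $\{x_i=c\}$. Assume also that a member of $\cC$ with a zero Taylor series at a point vanishes near that point.

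Let $F\in\cC(\RR^d)$ be nonzero and let $K\subset\RR^d$ be compact. Then there are an open set $W_0\supset K$ and a finite sequence of blowings-up $W_r\to\cdots\to W_0$, with closed $\cC$-submanifolds as centres, with the following property. Near each point of $W_r$, in suitable $\cC$-coordinates, the pullback of $F$ is a monomial times a nonvanishing $\cC$-function.
\end{resolution}

Away from its centre, a blowing-up is a $\cC$-diffeomorphism. Near a point of the centre, choose $\cC$-coordinates in which the centre is $\{x_j=0,\ j\in J\}$. The preimage is then covered by $\cC$-charts, indexed by $l\in J$, in which the blowing-up is the map $x=\beta_l(y)$ given by
\begin{equation}\label{blow}
x_l=y_l,\qquad x_j=y_ly_j\ \ (j\in J\setminus\{l\}),\qquad x_j=y_j\ \ (j\notin J).
\end{equation}

Fix $f\in\cQ$ until the end of the proof. Let $\cC(U)$ consist of the functions that, near each point of $U$, have the form
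\[
x\mapsto\Phi(f,a,x)\qquad\text{for some }\Phi\in\cS,\ \ell\ge0,\ a\in\RR^\ell .
\]
This class satisfies the hypotheses of the theorem. Real polynomials are obtained by treating their coefficients as parameters. Closure under sums, products, composition and differentiation follows from (S1) and (S2), after concatenating the parameters. Local inverses and reciprocals come from Lemma \ref{stable}(b), and the condition on Taylor series is Lemma \ref{stable}(c). Finally, suppose $\phi$ vanishes on $\{x_1=c\}$. Near a point of this hyperplane, write $\phi=\Phi(f,a,\cdot)$. Then
\[
\frac{\phi(x)}{x_1-c}=\int_0^1\partial_{x_1}\Phi\big(f,a,c+s(x_1-c),x_2,\ldots,x_m\big)\,ds ,
\]
which has the required form by (S3), with $c$ as an extra parameter. Off the hyperplane we use the reciprocal of $x_1-c$.

A \emph{system with $\ell$ parameters} consists of a point $a\in\RR^\ell$ and finitely many maps $\Pi_i\in\cS^d$ whose domains contain $\{(f,a)\}\times I$. It \emph{resolves} a function $\phi$ over a set $V\subset\RR^d$ if
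\begin{enumerate}
\item[(R1)] $\phi(\Pi_i(f,a,y))=y^{\alpha_i}u_i(y)$ on $I$, where each $u_i$ is smooth and nowhere zero;
\item[(R2)] $V\subset\bigcup_i\Pi_i(f,a',I)$ for all $a'$ in a neighbourhood of $a$.
\end{enumerate}
Finitely many systems can be merged by concatenating their parameters. The merged system resolves $\phi$ over the union of the sets $V$.

\begin{lemma}\label{system}
Some system resolves $F=f\circ\Cos$ over $K=[0,4]^d$.
\end{lemma}

\begin{proof}
Call $\phi$ \emph{resolvable at $x_0$} if, for every small neighbourhood $U$ of $x_0$, some system with all $\Pi_i(f,a,I)\subset U$ resolves $\phi$ over a neighbourhood of $x_0$. We make three observations.

(i) A monomial times a smooth nonvanishing function is resolvable at $0$. Take the single map $y\mapsto\epsilon y$, with $\epsilon>0$ small and rational.

(ii) Let $\psi$ be a local $\cC$-diffeomorphism with $\psi(w_0)=x_0$. If $\phi\circ\psi$ is resolvable at $w_0$, then $\phi$ is resolvable at $x_0$. To see this, write $\psi=\Psi(f,b,\cdot)$ on a neighbourhood $U'$ of $w_0$ with $\psi(U')\subset U$. Take a system $(a,\Pi_i)$ with images in $U'$ that resolves $\phi\circ\psi$ over a neighbourhood $V$ of $w_0$. The maps $\Psi(g,b',\Pi_i(g,a',y))$, with parameter value $(a,b)$, satisfy (R1) for $\phi$. The map $(b',w)\mapsto(b',\Psi(f,b',w))$ is a local diffeomorphism at $(b,w_0)$. So $\Psi(f,b',V)$ contains a fixed neighbourhood of $x_0$ for all $b'$ near $b$, which gives (R2).

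(iii) With $\beta_l$ as in (\ref{blow}), let $T_l=I\cap\beta_l^{-1}(0)$. If each $\phi\circ\beta_l$ is resolvable at every point of $T_l$, then $\phi$ is resolvable at $0$. Indeed, by compactness and merging, some system with images in $\beta_l^{-1}(U)$ resolves $\phi\circ\beta_l$ over a neighbourhood $V_l$ of $T_l$. Compose it with $\beta_l$ and merge over $l$. It remains to check that $\bigcup_l\beta_l(V_l)$ is a neighbourhood of $0$. Given a small $x$, choose $l\in J$ maximizing $|x_l|$. Put $y_j=x_j/x_l$ for $j\in J\setminus\{l\}$, with $0/0=0$, and $y_j=x_j$ otherwise. Then $\beta_l(y)=x$ and $y$ is within $\|x\|$ of $T_l$, so $y\in V_l$.

Apply the Resolution Theorem to $F$ and $K$. By (i) and (ii), the pullback of $F$ to $W_r$ is resolvable at every point, in every $\cC$-chart. This property passes from $W_{\nu+1}$ to $W_\nu$, by (ii) off the centre and by (ii) and (iii) on the centre. So $F$ is resolvable at every point of $K$. Compactness and merging finish the proof.
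\end{proof}

\subsection{Eliminating the parameters}

The parameter $a$ ranges over an uncountable set. We show that each of its coordinates can either be computed stably from $f$ or be moved to a rational number.

\begin{lemma}\label{eliminate}
Some system with no parameters resolves $F$ over $K$.
\end{lemma}

\begin{proof}
Among the systems that resolve $F$ over $K$, choose one with $\ell$ minimal. Suppose $\ell\ge1$.

\emph{Case 1: some $\Psi\in\cS$ has $\Psi(f,a)=0$, while $\Psi(f,\cdot)$ does not vanish identically near $a$.} By Lemma \ref{stable}(c), some derivative of $\Psi(f,\cdot)$ is nonzero at $a$. Consider one of least order. After replacing $\Psi$ by a derivative and renumbering the parameters, we have
\[
\Psi(f,a)=0,\qquad \partial_{a_\ell}\Psi(f,a)\ne0 .
\]
By Lemma \ref{stable}(b), $a_\ell=\Upsilon(f,a_1,\ldots,a_{\ell-1})$ for some $\Upsilon\in\cS$. Substitute $\Upsilon$ for the last parameter in every $\Pi_i$. Property (R1) is unchanged, and (R2) persists because $\Upsilon$ is continuous. The new system has $\ell-1$ parameters, a contradiction.

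\emph{Case 2: for every $\Psi\in\cS$ with $\Psi(f,a)=0$, the function $\Psi(f,\cdot)$ vanishes near $a$.} Let $B$ be an open ball around $a$ on which (R2) holds, and such that every $\Pi_i$ is defined on $\{f\}\times B\times I$. Put
\[
H_i(g,a',y)=g\big(\Cos\Pi_i(g,a',y)\big),
\]
a member of $\cS$. Let $\gamma$ be a multi-index with $\gamma_l<\alpha_{i,l}$ for some $l$. The function $(g,a')\mapsto\partial_y^\gamma H_i(g,a',0)$ belongs to $\cS$ and vanishes at $(f,a)$ by (R1). By the case assumption and Lemma \ref{stable}(c),
\[
\partial_y^\gamma H_i(f,a',0)=0\qquad\text{for all }a'\in B .
\]
Here the ball $B$ does not depend on $\gamma$.

Fix $a'\in B$, an index $l$ and an integer $0\le r<\alpha_{i,l}$. The restriction of $\partial_{y_l}^rH_i(f,a',\cdot)$ to $I\cap\{y_l=0\}$ has a zero Taylor series at $0$. It therefore vanishes, again by Lemma \ref{stable}(c). Taylor's formula with integral remainder, applied in each variable in turn, gives $H_i(f,a',y)=y^{\alpha_i}u_i(a',y)$ on $B\times I$, where
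\[
u_i(a',y)=\frac1{\alpha_i!}\int_Q\partial_y^{\alpha_i}H_i\big(f,a',(\theta_1y_1,\ldots,\theta_dy_d)\big)\,d\omega_i(\theta)
\]
and $\omega_i$ is a probability measure depending only on $\alpha_i$. The function $u_i$ is jointly continuous and smooth in $y$. By (R1) it has no zero on $\{a\}\times I$, so it has none on $\{a'\}\times I$ when $a'$ is close to $a$.

Choose such an $a'\in B$ with rational coordinates, the same for all $i$, and substitute it into every $\Pi_i$. Rational constants belong to $\cS$, so the result is a resolving system with no parameters. This is again a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{strat}}

A \emph{template} consists of a finite list of triples $(\pi_i,s_i,\alpha_i)$ with $\pi_i\in\cS^d$ and $s_i=\pm1$, a basic open set $\mathcal U\subset\XX$, and a positive integer $k\ge\max_i|\alpha_i|$. We require that each $\pi_i$ maps $\mathcal U\times Q$ into $I$ and satisfies there
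\begin{equation}\label{template}
\|\pi_i(g,y)-\pi_i(g',y')\|\le k\big(\|g-g'\|_k+\|y-y'\|\big).
\end{equation}
There are countably many templates, and their definition does not involve $f$. To each template attach the set of $g\in\mathcal U$ for which the maps $\pi_i^g=\pi_i(g,\cdot)$ satisfy (E1) and (E2). If nonempty, this set is a stratum of order $k$.

Its closure in $(C^\infty(I),\|\cdot\|_k)$ is also a stratum of order $k$. Indeed, if $\|g_\nu-g\|_k\to0$ with $g_\nu$ in the stratum, then by (E3) the maps $\pi_i^{g_\nu}$ converge uniformly to a $k$-Lipschitz map $\pi_i^g$ that depends only on $g$. Properties (E2) and (E3) pass to the limit, and so does (E1) because $Q$ is compact. Enumerate these closures as $\cE_1,\cE_2,\ldots$

Now take the parameter-free maps $\Pi_i$ that Lemma \ref{eliminate} provides for $f$. For each $i$ and each $e\in\{-1,1\}^d$, define
\[
\pi_{i,e}(g,y)=\Cos\Pi_i\big(g,(e_1y_1,\ldots,e_dy_d)\big).
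\]
At $g=f$ these maps satisfy (E1), since $\Cos K=I$. By (R1) they satisfy (E2) with suitable signs, for all large $k$. They are stable and $Q$ is compact and convex, so (\ref{template}) holds on $\mathcal U\times Q$ for some basic neighbourhood $\mathcal U$ of $f$ and all large $k$. Thus $f$ belongs to the stratum of some template. \qed

\section{Proof of Theorem \ref{upper}: Generalization Analysis}\label{sec:proof2}

We prove the comparison inequality, bound the error of the pilot, and then show that the rule eventually selects the first stratum containing $f_\rho$.

\subsection{The comparison inequality}\label{sec:comp}

\begin{proof}[Proof of Proposition \ref{comparison}]
Let $x\in G$. By (E1), $x=\pi_i^g(y)$ for some $i$ and $y$. Put $x'=\pi_i^f(y)$, so that $\|x-x'\|\le k\|f-g\|_k$.

Suppose $|g(x)|>\tau$. Then $h(x)$ and $g(x)$ have the same strict sign, and by (E2) so does $f(x')$. Hence $f(x)f(x')\le0$, and the segment from $x$ to $x'$ contains a zero of $f$.

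Suppose $|g(x)|\le\tau$. Then $y^{\alpha_i}\le k\tau<1$. Since $|\alpha_i|\le k$, some coordinate with $\alpha_{i,l}>0$ satisfies $y_l\le(k\tau)^{1/k}\le2\tau^{1/k}$. Setting this coordinate to zero and applying $\pi_i^f$ gives a zero of $f$ within $2k\tau^{1/k}$ of $x'$.

In both cases $x$ is within $2kt$ of $Z(f)$. By (E1) and (E2), $Z(f)$ is a union of images of $(d-1)$-dimensional faces of $Q$ under the finitely many maps $\pi_i^f$. For $t\le1$, each face splits into $\lceil1/t\rceil^{d-1}$ cubes of side at most $t$. The $2kt$-neighbourhood of the image of one such cube has volume at most $(6kt)^d$. This gives $\operatorname{vol}(G)\le C_\cE t$, and that bound is trivial for $t>1$. Finally, on $G$ we have $|f|\le|f-h|\le\|f-g\|_0+\tau\le t$.
\end{proof}

\subsection{Upper bound on the error of the pilot}

The following lemma is proved in Appendix \ref{app:pilot}.

\begin{lemma}\label{pilotlemma}
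Suppose Assumption \ref{density} holds and $f=f_\rho\in C^\infty(I)$. There are events $\Omega_n$ of probability at least $1-2n^{-2}$ with the following property. For each $k\ge1$ there are deterministic polynomials $p_{n,k}\in\cP$ and numbers $1\le L_{n,k}=n^{o(1)}$ such that
\[
\|p_{n,k}-f\|_k<n^{-k},\qquad N(p_{n,k})\le L_{n,k},
\]
and, on $\Omega_n$,
\[
\|\tilde f-f\|_k\le L_{n,k}/\sqrt n,\qquad N(\tilde f)\le L_{n,k}.
\]
If $f$ is analytic near $I$, then $L_{n,k}\le C(\log n)^C$ with $C$ independent of $n$.
\end{lemma}

\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem \ref{upper}]
Write $f=f_\rho$ and work on $\Omega_n$. All thresholds on $n$ below are deterministic.

Suppose $f\notin\cE_j$. If $j$ is accepted, then
\[
\inf_{g\in\cE_j}\|f-g\|_{k_j}\le\frac{L_{n,k_j}}{\sqrt n}+n^{-1/2+\eta}+\frac1n .
\]
The left side is a positive constant because $\cE_j$ is closed, and the right side tends to zero. So each such $j$ is rejected for all large $n$.

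\emph{Case 1: $f$ belongs to some $\cE_j$.} By Theorem \ref{strat} this includes every $f\in\cQ$. Let $j^*$ be the least such index, and put $k=k_{j^*}$ and $L=L_{n,k}$. Then $p_{n,k}\in\cH_{n,j^*}$ and $\Delta_{j^*}(p_{n,k})\le3L/\sqrt n$. Since $L=n^{o(1)}$, the index $j^*$ is accepted for large $n$. The finitely many smaller indices are rejected, so $\hat\jmath=j^*$ and
\[
N(\hat p)\le3L,\qquad \|\hat p-\tilde f\|_k\le3L/\sqrt n .
\]
Choose $g\in\cE_{j^*}$ with $\|g-\hat p\|_k<n^{-k}$. Then $\|g-f\|_k\le5L/\sqrt n$. When $\log n\ge k$, (\ref{network}) also gives $\sup_I|f_z-g|\le2n^{-k}$.

Apply Proposition \ref{comparison} with $h=f_z$ and $\tau=2n^{-k}$, for which $t\le7L/\sqrt n$. The set $\{\sgn f_z\ne f_c\}$ is contained in $G$, and $\rho_X$ has a bounded density. By (\ref{excess}),
\[
R(f_z)-R(f_c)\le\frac{CL^2}{n},\qquad \rho_X\{\sgn f_z\ne f_c\}\le\frac{CL}{\sqrt n}.
\]
By (\ref{network}), the size of $f_z$ is at most $CL^{d+1}(L+(\log n)^2)$. This proves (a), (b) and the statement on analytic functions for large $n$.

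\emph{Case 2: $f$ belongs to no $\cE_j$.} Only (a) is claimed here. There is a deterministic sequence $J_n\to\infty$ such that, for large $n$, no index below $J_n$ is accepted. By (\ref{accept}),
\[
\|\hat p-\tilde f\|_0\le n^{-1/2+\eta/J_n},\qquad N(\hat p)\le\max\{n^{\eta/J_n},L_{n,1}\}.
\]
By (\ref{excess}) the excess risk is at most $\sup_I|f_z-f|\le n^{-1/2+o(1)}$, and by (\ref{network}) the size is $n^{o(1)}$.

For the finitely many remaining $n$, the excess risk is at most $1$ and $N(\hat p)\le\max\{\sqrt n,L_{n,1}\}$. They are covered by multiplying $L_n$ by a constant.
\end{proof}

\begin{remark}
The proof also recovers the zero set, singular points included. In Case 1, for large $n$, the set $\hat Z=\{x\in I:|f_z(x)|\le2n^{-k_{\hat\jmath}}\}$ lies between $Z(g)$ and $\{|g|\le4n^{-k}\}$. Apply Proposition \ref{comparison} with $\tau=4n^{-k}$ and $h=g\mathbf 1_{\{|g|>\tau\}}$. It shows that every point of $\hat Z$ is within $CL/\sqrt n$ of $Z(f)$. Conversely, by (E1)--(E3), every zero of $f$ is within $k\|f-g\|_k$ of a zero of $g$. So $\hat Z$ estimates $Z(f_\rho)$ in Hausdorff distance at the rate $n^{-1/2+o(1)}$.
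\end{remark}

\section{Conclusions}\label{sec:conc}

For a fixed distribution satisfying the strong density assumption on a cube, quasianalyticity of the regression function replaces the noise condition. The optimal exponent of the excess risk is $1$ on quasianalytic Denjoy--Carleman classes and $1/2$ on all the others, in every dimension. One rule attains both exponents.

These results are statistical rather than computational. The strata are obtained by enumeration, the constants are not explicit, and we make no claim about running time. The gain comes from moving the pilot to a stratum, and the network only represents the result. It remains open whether an efficient training procedure can attain the same rates.

\appendix
\section*{Appendices}

\section{Proof of Supporting Lemmas}

\subsection{Proof of Lemma \ref{stable}}\label{app:stable}

There are countably many generators, and each operation yields countably many functions from a given finite tuple. So $\cS$ is countable.

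We prove stability by induction on the construction. The derivative $\partial^\alpha(g\circ\Cos)$ is linear in $g$, is bounded by $C_\alpha\|g\|_{|\alpha|}$, and is $C_\alpha\|g\|_{|\alpha|+1}$-Lipschitz in $x$. Hence the generators are stable. Stability is preserved by (S1) through the chain rule, by (S2) by definition, and by (S3) through the compactness of $[0,1]$.

For (S4), let $\Phi$ be stable and vanish at $(g_0,x_0,y_0)$, where $A=\partial_y\Phi$ is invertible. For $(g,x)$ near $(g_0,x_0)$, the map $y\mapsto y-A^{-1}\Phi(g,x,y)$ has derivative of norm at most $1/2$ on a small closed ball $B_0$ around $y_0$. Given any smaller closed ball $B_1$ around $y_0$, it maps $B_1$ into itself once $(g,x)$ is close enough to $(g_0,x_0)$. So $\Phi(g,x,\cdot)$ has exactly one zero in $B_0$. This zero lies in $B_1$, and $\partial_y\Phi$ is invertible there. Choosing $B_1\subset B\subset B_0$ with $B$ an open rational box proves (b).

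The zeros $y$ and $y'$ belonging to $(g,x)$ and $(g',x')$ satisfy
\[
\|y-y'\|\le2\big\|A^{-1}\big(\Phi(g,x,y')-\Phi(g',x',y')\big)\big\| .
\]
By uniqueness, any $\Upsilon$ produced by (S4) agrees locally with such a zero. It therefore satisfies the stability estimate for $\alpha=0$. Its derivatives are polynomials in the derivatives of $\Phi$ and in $1/\det\partial_y\Phi$, evaluated at $(g,x,\Upsilon(g,x))$. So they satisfy the estimate too, which proves (a).

For (c), let $f\in C^M(I)$ with $M$ quasianalytic. The shifted sequences $(M_{k+j})_{k\ge0}$ are logarithmically convex, satisfy (\ref{DC}), and define classes that increase with $j$. We claim that near each point, $\Phi(f,\cdot)$ lies in one of these classes. Each class contains the analytic functions and is closed under composition and implicit functions \cite[Theorems 4.7 and 4.10]{BM}. The composition estimate there uses only bounds for the outer function on the image of the inner one, so it applies to $f\circ\Cos$. Differentiation raises $j$ by one, and integration over $[0,1]$ preserves the defining bounds by compactness. The claim follows by induction, and it persists when variables are fixed. By the Denjoy--Carleman theorem, the closed set where $\phi$ has a zero Taylor series is also open. \qed

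\subsection{Proof of Lemma \ref{pilotlemma}}\label{app:pilot}

For $p\in\cP$, let $\xi_p=(Y-p(X))^2-(Y-f(X))^2$, and let $\bar\xi_p$ be its sample mean. Then
\[
\mathrm E\,\xi_p=v(p):=\|p-f\|^2_{L^2(\rho_X)},\qquad \mathrm E\,\xi_p^2\le25v(p),\qquad -4\le\xi_p\le9 .
\]
By Bernstein's inequality, with probability at least $1-2e^{-\Lambda_n(p)}$,
\[
|\bar\xi_p-v(p)|\le\sqrt{\frac{50v(p)\Lambda_n(p)}{n}}+\frac{26\Lambda_n(p)}{3n}\le\frac{v(p)}2+\frac{34\Lambda_n(p)}n .
\]
Let $\Omega_n$ be the event that this holds for all $p\in\cP$. Its complement has probability at most $2n^{-2}\sum_{N\ge1}e^{-N}\le2n^{-2}$. On $\Omega_n$, (\ref{pilot}) gives
\begin{equation}\label{oracle}
\frac{v(\tilde f)}2+\frac{\Lambda_n(\tilde f)}n\le\frac{3v(p)}2+\frac{69\Lambda_n(p)}n\qquad\text{for all }p\in\cP .
\end{equation}

A polynomial $P$ of degree at most $N$ in each variable satisfies
\begin{equation}\label{markov}
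\|P\|_k\le N^{2k}\|P\|_0\le N^{2k}(N+1)^d\|P\|_{L^2(I)},
\end{equation}
by Markov's inequality and expansion in Legendre polynomials.

The Chebyshev coefficients of $f$ are the Fourier cosine coefficients of $f\circ\Cos$. They decay faster than every power, and geometrically if $f$ is analytic. Truncate the Chebyshev series at degree $N$ in each variable, and round the monomial coefficients to $2^{-N}\ZZ$. Rounding costs at most $(N+1)^dN^k2^{-N}$ in $\|\cdot\|_k$. By (\ref{markov}), the total error in $\|\cdot\|_k$ decays faster than every power of $N$, and geometrically if $f$ is analytic.

Hence there are integers $N_n\ge\log n$ and polynomials $p_{n,k}\in\cP_{N_n}$ with $\|p_{n,k}-f\|_k<n^{-k}$. Here $N_n=n^{o(1)}$, and $N_n=O(\log n)$ in the analytic case. Taking $p=p_{n,k}$ in (\ref{oracle}) gives
\[
v(\tilde f)\le CN_n^{d+1}/n,\qquad N(\tilde f)\le CN_n^{d+1}.
\]
Apply (\ref{markov}) to $\tilde f-p_{n,k}$ and use the lower bound on the density. The lemma follows with $L_{n,k}=C'N_n^{(d+1)(2k+d+1)}$. \qed

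\section{Proof of Theorem \ref{lower}: Lower Bounds}

We combine Le Cam's two-point method with Baire's theorem. Fix a learning rule and a marginal $\rho_X$. Let $T$ be a nonempty complete metric space, and let $t\mapsto f_t$ be continuous from $T$ to $L^1(\rho_X)$, with $|f_t|\le1/2$. Let $\rho_t$ have marginal $\rho_X$ and regression function $f_t$. Put
\[
\Gamma(s,t)=\int_{\{f_sf_t<0\}}\min\{|f_s|,|f_t|\}\,d\rho_X .
\]

\begin{lemma}\label{baire}
Let $r_n>0$. Suppose that each nonempty open subset of $T$ contains, for all large $n$, points $s,t$ with $\sup|f_s-f_t|\le n^{-1/2}$ and $\Gamma(s,t)\ge20r_n$. Then for all $t$ in a dense $G_\delta$ subset of $T$, we have $\cR_n(\rho_t)>r_n$ for infinitely many $n$.
\end{lemma}

\begin{proof}
For such $s,t$ we have $\mathrm{KL}(\rho_s,\rho_t)\le\int(f_s-f_t)^2/(1-f_t^2)\,d\rho_X\le4/(3n)$. By (\ref{excess}), the excess risks of any classifier under $\rho_s$ and $\rho_t$ add up to at least $\Gamma(s,t)$. The inequality $\int\min\{dP,dP'\}\ge\frac12e^{-\mathrm{KL}(P,P')}$ \cite[Lemma 2.6]{Tsy09}, applied to the two laws of the sample, gives
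\begin{equation}\label{twopoint}
\cR_n(\rho_s)+\cR_n(\rho_t)\ge\tfrac12e^{-4/3}\,\Gamma(s,t).
\end{equation}
The right side exceeds $2r_n$, so one of the two risks exceeds $r_n$.

For fixed $n$, the function $t\mapsto\cR_n(\rho_t)$ is continuous. Indeed, the law of the sample is continuous in total variation, and the excess risk of every classifier is $1$-Lipschitz in $f_t\in L^1(\rho_X)$. Thus each set $\bigcup_{n\ge n_0}\{t:\cR_n(\rho_t)>r_n\}$ is open and dense. Apply Baire's theorem.
\end{proof}

\subsection{Non-quasianalytic classes}

We use \cite[Theorem 1.3.5]{Hor}: if $a_0\ge a_1\ge\cdots>0$ is summable, there is a smooth $u\ge0$ supported in $[0,\sum a_k]$, with integral $1$ and $|u^{(k)}|\le2^k/(a_0\cdots a_k)$. Take $a_0=\epsilon$ and $a_k=\min\{\epsilon,M_{k-1}/(kM_k)\}$ for $k\ge1$. Since (\ref{DC}) fails, $\sum a_k\to0$ as $\epsilon\to0$. Also $a_0\cdots a_k\ge c_\epsilon/(k!M_k)$ with $c_\epsilon>0$. Translating and multiplying by constants, we obtain nonzero $\psi_1,\psi_2,\ldots\ge0$ with disjoint supports in $[0,1]$ and $|\psi_i^{(k)}|\le2^kk!M_k$.

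Let $T=[-1/2,1/2]^{\mathbb N}$ with the product topology, and put
\[
f_t(x)=\sum_{i\ge1}t_i2^{-i}\psi_i(x_1)\in C^M(I).
\]
A nonempty basic open set leaves some coordinate $t_i$ free. Give this coordinate the values $\pm\frac12n^{-1/2}$ and keep the others fixed. Then $\Gamma=c/\sqrt n$, with $c>0$ independent of $n$. Lemma \ref{baire} with $r_n=b_n/\sqrt n$ proves (a).

\subsection{Analytic functions}

Let $T=[-1/2,1/2]$ and $f_t(x)=(x_1-t)/3$. If $|s-t|=n^{-1/2}$, then $\Gamma(s,t)=1/(24n)$. This proves the first claim of (b).

Now let $d\ge2$ and fix an integer $m>A+1$. Let $T$ be the set of holomorphic functions $u$ on $\{|\zeta|<2\}$ that are real on the real axis and satisfy $|u|\le1/2$, with the supremum metric. Put $f_u(x)=x_1^m(x_2-u(x_1))/3$. Every nonempty open subset of $T$ contains some $u$ with $\sup|u|<1/2$. Define
\[
v(\zeta)=u(\zeta)+n^{-1/2}\Big(\frac{\sin N\zeta}{\zeta}\Big)^m,\qquad N=\frac{\log n}{8m}.
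\]
By the maximum principle, $\sup|u-v|\le n^{-1/2}e^{2mN}=n^{-1/4}$. So $v$ lies in the same open set for large $n$. On $I$ we have $|f_u-f_v|\le n^{-1/2}$. Integrating first in $x_2$, we find for large $n$
\[
\Gamma(u,v)=\frac1{48n}\int_{-1}^1\frac{\sin^{2m}(Nx_1)}{|x_1|^m}\,dx_1\ge\frac{c_mN^{m-1}}{n}\ge\frac{20(\log n)^A}{n}.
\]
Lemma \ref{baire} completes the proof of (b).

\subsection{Countable Gaussian mixtures}

Let $u_i=1-1/i$ and $\mu_i=(u_i,0,\ldots,0)$. For $t\in T=[-1/2,1/2]^{\mathbb N}$, define
\[
D_t^\pm(x)=\sum_{i\ge1}2^{-i}\,\frac{1\pm t_i}{2}\,\mathcal N(x,\mu_i,\mathrm{Id}).
\]
The marginal does not depend on $t$. With $c_i=2^{-i}e^{-u_i^2/2}$, the regression function is
\[
f_t=\sum_it_iw_i,\qquad w_i(x)=\frac{c_ie^{u_ix_1}}{\sum_lc_le^{u_lx_1}} .
\]
Since $\int w_i\,d\rho_X=2^{-i}$, the map $t\mapsto f_t$ is continuous into $L^1(\rho_X)$.

Fix $m\ge1$ and a nonempty open subset of $T$. For some $J\geq1$, it contains all sequences with certain prescribed values $t_1,\ldots,t_J$. Set $t_i=0$ for $i>J+m$. Given $\xi>0$, determine $t_{J+1},\ldots,t_{J+m}$ by
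\[
\sum_{i=J+1}^{J+m}\big(t_ic_ie^{u_i\xi}\big)u_i^r=-\sum_{i=1}^Jt_ic_ie^{u_i\xi}u_i^r,\qquad r=0,\ldots,m-1 .
\]
The Vandermonde matrix is invertible and does not depend on $\xi$. So these $t_i$ are $O(e^{(u_J-u_i)\xi})$, which tends to zero as $\xi\to\infty$. Fix $\xi$ so large that $t\in T$. The equations say that the numerator of $f_t$ vanishes to order at least $m$ at $x_1=\xi$. Hence $|f_t(x)|\le C|x_1-\xi|^m$ near this hyperplane.

Now replace $t_{J+m+1}$ by $\pm\frac12n^{-1/2}$. Both sequences lie in the open set, and their regression functions are $f_t\pm\frac12n^{-1/2}w_{J+m+1}$. On a slab $|x_1-\xi|\le cn^{-1/(2m)}$, these have opposite signs and absolute values at least $c'n^{-1/2}$. For large $n$ it follows that
\[
\Gamma\ge c''n^{-1/2-1/(2m)}\ge20\,n^{-1/2-1/m}.
\]
Lemma \ref{baire} gives a dense $G_\delta$ set for each $m$. Any $t$ in the intersection of these sets satisfies (c). \qed

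\small
\begin{thebibliography}{99}
\bibitem{AGK} A. Antos, L. Gy\"orfi and M. Kohler. Lower bounds on the rate of convergence of nonparametric regression estimates. \emph{J. Statist. Plann. Inference} 83 (2000).
\bibitem{AT} J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35 (2007).
\bibitem{Barron} A. R. Barron. Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, Kluwer, 1991.
\bibitem{BM} E. Bierstone and P. D. Milman. Resolution of singularities in Denjoy--Carleman classes. \emph{Selecta Math.} 10 (2004). arXiv:math/0108204.
\bibitem{BLZ} L. D. Brown, M. G. Low and L. H. Zhao. Superefficiency in nonparametric function estimation. \emph{Ann. Statist.} 25 (1997).
\bibitem{Cover} T. M. Cover. On determining the irrationality of the mean of a random variable. \emph{Ann. Statist.} 1 (1973).
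\bibitem{DP} A. Dembo and Y. Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22 (1994).
\bibitem{HM} S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.
\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{KOK} Y. Kim, I. Ohn and D. Kim. Fast convergence rates of deep neural networks for classification. \emph{Neural Networks} 138 (2021).
\bibitem{KP} C. Kinn and P. Petersen. Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks. arXiv:2607.01266, 2026.
\bibitem{LeCam} L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.} 1 (1953).
\bibitem{LGR} O. Le Gal and J.-P. Rolin. An o-minimal structure which does not admit $C^\infty$ cellular decomposition. \emph{Ann. Inst. Fourier} 59 (2009).
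\bibitem{PP} A. Parusi\'nski and L. P\u aunescu. Arc-wise analytic stratification, Whitney fibering conjecture and Zariski equisingularity. \emph{Adv. Math.} 309 (2017).
\bibitem{RSW} J.-P. Rolin, P. Speissegger and A. J. Wilkie. Quasianalytic Denjoy--Carleman classes and o-minimality. \emph{J. Amer. Math. Soc.} 16 (2003).
\bibitem{TZZ} N. Tepakbong, X. Zhou and D.-X. Zhou. Super-fast rates of convergence for neural network classifiers under the hard margin condition. arXiv:2505.08262, 2025.
\bibitem{Tsy04} A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist.} 32 (2004).
\bibitem{Tsy09} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Verdier} J.-L. Verdier. Stratifications de Whitney et th\'eor\`eme de Bertini--Sard. \emph{Invent. Math.} 36 (1976).
\bibitem{Wilkie} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9 (1996).
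\bibitem{Yang} Y. Yang. Minimax nonparametric classification. Part I: Rates of convergence. \emph{IEEE Trans. Inform. Theory} 45 (1999).
\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94 (2017).
\bibitem{ZH} T.-Y. Zhou and X. Huo. Classification of data generated by Gaussian mixture models using deep ReLU networks. arXiv:2308.08030, 2023.
\end{thebibliography}

\end{document}
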